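# An integer barrier for random projections of the quantile regression linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the linear program for quantile regression with $m$ observations and $p$ regressors, multiply its equality constraints by a random matrix chosen independently of the data, and read the coefficients off an optimum. We determine the best worst-case approximation factor of this method over all matrices of rank between $k/\ln m$ and $k$, when $p=k^{\gamma+o(1)}$ with $0<\gamma<1$ and $kp\le m\le\exp(k^{o(1)})$. If $1/(1-\gamma)$ is not an integer, the factor is asymptotically $\lceil 1/(1-\gamma)\rceil$. It cannot be below 2 once $p$, $k/p$ and $m/k$ exceed a fixed power of $\ln m$. This separates constraint projection from sketch-and-solve regression. The restriction on the rank is necessary: when $p\ln m=k^{o(1)}$ and $k\le m/\ln^3m$, a matrix whose rank is drawn between $\sqrt k$ and $k$ achieves the factor $1+o(1)$.

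## 1 Introduction

A Linear Program (LP) with many equality constraints can be shortened by keeping only a few random combinations of them. Liberti, Poirion and Vu [9] proposed this technique for large dense instances, with quantile regression as their main application. Given an $m\times p$ matrix $A$, a vector $b\in\mathbb R^m$ and a quantile $\tau\in(0,1)$, the LP in question is

$$\mathscr P\equiv\min\{\tau\mathbf 1^\top u^++(1-\tau)\mathbf 1^\top u^-\mid A\beta+u^+-u^-=b\ \wedge\ u^\pm\ge0\}.\tag{1}$$

Its projection by a $k\times m$ matrix $T$ is

$$T\mathscr P\equiv\min\{\tau\mathbf 1^\top u^++(1-\tau)\mathbf 1^\top u^-\mid T(A\beta+u^+-u^-)=Tb\ \wedge\ u^\pm\ge0\}.\tag{2}$$

In the experiments of [9], the projected optimal value is only about 60% of the true one, yet the recovered coefficients are accurate. We ask how good the coefficients $\beta$ of an optimum of Eq. (2) can be in the worst case, if the distribution of $T$ may be designed freely but may not depend on the data.

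The answer is a staircase. Suppose that $T$ has rank between $k/\ln m$ and $k$, that $p$ is a fixed power of $k$ with exponent in $(0,1)$, and that $kp\le m\le\exp(k^{o(1)})$. Away from its jumps, the best possible approximation factor tends to

$$\left\lceil\frac{\ln k}{\ln(k/p)}\right\rceil.\tag{3}$$

It is 2 when $k$ is above $p^2$, it is 3 between $p^{3/2}$ and $p^2$, it is 4 between $p^{4/3}$ and $p^{3/2}$, and so on, for every fixed $\tau$. In particular, $p^{100}$ constraints are no better than $p^3$. Gaussian projectors lose a factor of order at least $\sqrt{m/k}$, so the method can be improved greatly, but only as far as Eq. (3).

Work on projected LPs subsequent to [9] includes guarantees for feasibility, optimal values and solution retrieval [12], preservation of dual bounds [4], and lower bounds on the objective loss of random projections [15]. We know of no earlier determination of the best approximation factor for Eq. (2) over all data-independent projectors.

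The closest results concern *sketch-and-solve* regression [2, 3], where one minimizes a weighted $\ell_1$ norm of $T(b-A\beta)$. For $\tau=\frac12$, Munteanu, Omlor and Woodruff [10, Thm. 1] obtain, with constant probability, the factor $1+1/c$ from $p^{1+c}\operatorname{polylog}(m)$ rows, for $0<c\le1$. This is Eq. (3) without the rounding. They also obtain the factor $1+\epsilon$ from $(p\ln m/\epsilon)^{O(1/\epsilon)}$ rows. Our lower bound shows that projected LPs of prescribed rank cannot match these guarantees. The lower bounds of [6, 8, 13] concern the distortion of embeddings, which can be large even when minimizers are accurate. Data-dependent sampling [7, 14] achieves $1+\epsilon$ and is outside our model.

The factor 2 arises as follows. A projected LP can measure a very spread-out residual only through about $k$ influential observations. Since constraints carry no weights, none of these observations can count for much more than a $1/k$ share of that measurement. They therefore also charge the full cost of a residual supported on slightly more than $m/k$ observations. By combining regressors, however, one can produce residuals of this kind which avoid the influential observations. The remaining observations must then charge the full cost too, and a residual which avoids neither group pays twice.

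Sect. 2 fixes the model and examines Gaussian projectors. We prove the lower bound in Sect. 3 and construct projectors which attain it in Sect. 4. Sect. 5 discusses the scope of the results.

## 2 Random projections of the quantile regression LP

Throughout, $\tau$ is fixed, $\tau_0=\min(\tau,1-\tau)$ and $L=\ln m$. The integers $p$ and $k$ depend on $m$, and $m\to\infty$. By *with high probability* (w.h.p.) we mean with probability $1-o(1)$. All asymptotic estimates are uniform over instances. They may depend on $\tau$ and on the fixed parameters $R,\epsilon$ introduced below.

For real $t$ let $\rho(t)=\max(\tau t,(\tau-1)t)$, and for a vector let $\rho(u)=\sum_i\rho(u_i)$. This function is sublinear, and $\tau_0\|u\|_1\le\rho(u)\le\|u\|_1$. The cost of $\beta$ is $f(\beta)=\rho(b-A\beta)$, and the optimal value of Eq. (1) is $v(\mathscr P)=\min f$. Eliminating $u^\pm$ from Eq. (2) shows that its optimal coefficient vectors are the minimizers of $N(b-A\beta)$, where

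$$N(u)=\min\{\rho(u+y)\mid y\in\ker T\}.\tag{4}$$

We call these minimizers the *optima of* $T\mathscr P$.

An *oblivious projector* is a random matrix with $m$ columns whose distribution may depend on $m,p,\tau$, but not on $A,b$. It has *order* $k$ if its rank lies almost surely in $[k/L,k]$. This covers every distribution on $k\times m$ matrices of full row rank. It *attains the factor* $R$ if, for each instance, w.h.p. all optima $\bar\beta$ of $T\mathscr P$ satisfy $f(\bar\beta)\le(R+o(1))\,v(\mathscr P)$.

We write $\operatorname{dist}_1$ for distance in the $\ell_1$ norm. For a subspace $Y$ and a vector $y\perp Y$, Hölder's inequality gives

$$y^\top u\le\|y\|_\infty\operatorname{dist}_1(u,Y).\tag{5}$$

**2.1 Proposition**
*Let $T$ be $k\times m$ with independent standard normal entries, where $L^2\le k\le m$. There is an instance with $p=1$ on which, w.h.p., every optimum of $T\mathscr P$ has cost $\Omega(\sqrt{m/k})\,v(\mathscr P)$.*

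*Proof.* Let $d(u)=\operatorname{dist}_1(u,\ker T)$, so that $\tau_0d\le N\le d$. The first entry of $y=T^\top Te_1$ is $\|Te_1\|_2^2$, which exceeds $k/2$ w.h.p. Given $Te_1$, the other entries are centered normal with variance $y_1$. Hence $\|y\|_\infty=y_1$ w.h.p., and Eq. (5) gives $d(e_1)\ge1$.

The orthogonal projection of $\mathbf 1$ on the row space of $T$ has squared length at most $2k$ w.h.p., so $d(\mathbf 1)\le\sqrt{2km}$. The vector $z=\tau_0\mathbf 1/(8\sqrt{km})$ thus has $d(z)\le\tau_0/5$.

Take $b=e_1$ and $A=e_1-z$. An optimal residual $u=(1-\bar\beta)e_1+\bar\beta z$ has $N(u)\le N(z)$, so $d(u)\le1/5$. It follows that $|1-\bar\beta|\le1/5+|\bar\beta|/10$, whence $\bar\beta\ge1/2$. The last $m-1$ entries of $u$ then cost $\Omega(\sqrt{m/k})$, while $v(\mathscr P)\le\rho(e_1)\le1$. □

## 3 The limit to preserving optima

For $1\le s\le m$, let $\xi^s$ denote a random vector in $\mathbb R^m$ with independent entries, equal to $1/s$ and to $-1/s$ with probability $s/(2m)$ each, and to zero otherwise. Thus $\mathbb E|\xi^s_i|=1/m$ and $\mathbb E(\xi_i^s)^2=1/(ms)$.

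We begin with four estimates. The first three are standard. The last is where the special form of Eq. (4) matters.

**3.1 Lemma**
*Let $Y\subset\mathbb R^m$ be a subspace of codimension $d\ge1$ and let $\mu>0$. Put $\|u\|=\operatorname{dist}_1(u,Y)/\mu$ and $w_i=\|e_i\|$. Let $X$ have independent, symmetric, bounded entries, and let $F:\mathbb R^m\to\mathbb R$.*

*(a) $\mathbb E\|X\|^2\le d\sum_iw_i^2\,\mathbb EX_i^2$.*

*(b) If $F$ is 1-Lipschitz for $\|\cdot\|$, then $\operatorname{Var}F(X)\le\sum_iw_i^2\,\mathbb EX_i^2$.*

*(c) If $F$ is convex, and $|X_i|\le1/s$ and $\mathbb E|X_i|\le1/m$ for all $i$, then $\mathbb EF(X)\le\mathbb EF(\xi^s)$.*

*(d) We have $w_i\le1/\mu$. For large $m$, we also have $\mathbb E\|x+\xi^s\|\ge d/(mL\mu)$ for all $x$ and $s$.*

*Proof.* By John's theorem there is a Euclidean norm $|\cdot|$ on $\mathbb R^m/Y$ with $|u|\le\|u\|\le\sqrt d\,|u|$. Expanding $\mathbb E|X|^2$ gives (a). Part (b) is the Efron–Stein inequality [1].

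For (c), replace the entries one at a time, so that it suffices to treat a convex function of one variable. Its even part $\varphi$ is convex and nondecreasing on $[0,\infty)$. Therefore

$$\mathbb E\varphi(X_i)\le\varphi(0)+s\,\mathbb E|X_i|\,\big(\varphi(1/s)-\varphi(0)\big)\le\mathbb E\varphi(\xi^s_i).$$

The first claim of (d) is immediate. For the second, let $\sigma$ be a uniform sign vector. Symmetry and Jensen's inequality give $\mathbb E\|x+\xi^s\|\ge\mathbb E\|\xi^s\|\ge\mathbb E\|\sigma\|/m$.

Let $P$ be the orthogonal projection on $Y^\perp$. Its rows have length at most one, so $\|P\sigma\|_\infty\le L/2$ except with probability $2me^{-L^2/8}$. Also, $\sigma^\top P\sigma$ lies in $[0,m]$ and has mean $d$. Eq. (5) with $y=P\sigma$ yields

$$d\le\tfrac L2\,\mathbb E\operatorname{dist}_1(\sigma,Y)+2m^2e^{-L^2/8}.$$

The last term is below $1/2$ for large $m$, which proves (d). □

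We can now state the lower bound.

**3.2 Theorem**
*Fix an integer $R\ge2$ and $\epsilon\in(0,1)$. Let $m$ be large enough, and suppose that*

$$k\ge2pL\qquad\text{and}\qquad\min\{k,\,m/p\}\ge(L^{30}k/p)^{R-1}.\tag{6}$$

*For every oblivious projector of order $k$ there is an instance on which, with probability at least $1-\epsilon$, every optimum $\bar\beta$ of $T\mathscr P$ satisfies $f(\bar\beta)>(R-\epsilon)\,v(\mathscr P)$.*

For $R=2$, the second condition in Eq. (6) says only that $p\ge L^{30}$ and $m\ge L^{30}k$. These two inequalities follow from Eq. (6) for every $R$. Since the conclusion concerns all optima, no tie-breaking rule can help.

The proof occupies the rest of this section. We offer the projected LP one cheap residual and many expensive ones, which arrive in groups. As long as the cheap residual has a chance of being used, each new group lowers the best projected cost of the expensive ones by a constant factor. This cannot go on for long. Sorting coordinates by influence and bounding the light ones in a Euclidean norm is a device familiar from distortion lower bounds [8, 13]; see also [6].

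### 3.1 The instances

Set $\eta=\epsilon/(5R)$, $\alpha=(1+\eta)/R$ and

$$G=\lceil L^2\rceil,\qquad J=\left\lfloor\frac p{L^3}\right\rfloor,\qquad\Delta=\frac{L^{12}k}p,\qquad S=\frac{L^9m}k,\qquad s_j=\frac m{pL\Delta^j}\quad(0\le j<R).$$

Eq. (6) gives $\min\{k,m/p\}\ge L^{18}\Delta^{R-1}$. Hence, for all $j$,

$$s_j\ge L^2,\qquad Js_j\ge LS,\qquad L^9\le S\le m/L.\tag{7}$$

Let $\zeta$ be a vector with independent symmetric entries, each nonzero with probability $L^{-5}$, such that

$$\mathsf{Prob}(|\zeta_i|>t)=\frac1{mL^2t}\qquad\text{for }t\ge L^3/m.$$

We have $\|\zeta\|_\infty\le1$ w.h.p. and $\mathbb E\sum_i\min(|\zeta_i|,1)\le2/L$. Thus $\|\zeta\|_1=o(1)$ w.h.p.

We sample a vector $z=\xi^S+\zeta$ and $G$ groups of vectors, with all ingredients independent. Each group consists of:

- $5J$ copies of $\xi^{s_j}$ for each $j<R$, called *main vectors of type $j$*;
- $\lceil L\rceil$ copies of $\zeta$, called *auxiliary vectors*.

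For large $m$, the groups contain fewer than $p$ vectors in total.

For $1\le g\le G$, the instance $\mathscr P_g$ has $b=\alpha z$. Its matrix has a column $\alpha z-X$ for each main vector $X$ in the first $g$ groups. The auxiliary vectors of those groups are also columns, and the remaining columns are zero. Let $\lambda(\beta)$ be the sum of the coefficients $\beta_X$ attached to main vectors. Then

$$b-A\beta=(1-\lambda(\beta))\,\alpha z+\sum_{X\text{ main}}\beta_XX+(\text{a combination of auxiliary vectors}).\tag{8}$$

**3.3 Lemma**
*W.h.p., for all $g$, every $\beta$ with $\lambda(\beta)>1-\eta$ has cost greater than $(R-\epsilon)\,v(\mathscr P_g)$.*

*Proof.* Call a coordinate *private* to a main vector $X$ if $X$ is nonzero there, while $z$ and all other vectors of all groups vanish there. At a given coordinate, the probability that one of those others is nonzero is at most

$$ps_0/m+S/m+O(L^{-2})=O(1/L).$$

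Coordinates are independent and $s_j\ge L^2$. By the Chernoff bound and a union bound, w.h.p. every main vector of type $j$ has at least $(1-\eta)s_j/2$ private coordinates of each sign. Summing the cost of Eq. (8) over private coordinates gives

$$f(\beta)\ge\frac{1-\eta}2\sum_X|\beta_X|>\frac{(1-\eta)^2}2.$$

On the other hand, $\rho(z)=\frac12+o(1)$ w.h.p., so $v(\mathscr P_g)\le f(0)\le(1+\eta)^2/(2R)$. The ratio of the two bounds is at least $R(1-4\eta)>R-\epsilon$. □

### 3.2 The influence of single observations

Fix a matrix $T$ with rank in $[k/L,k]$. Let $H_g$ be the affine space of residuals of $\mathscr P_g$ with $\lambda=1$. It depends on the first $g$ groups but not on $z$. Define

$$\mu_g=\max\Big\{m^{-2},\ \min_{h\in H_g}N(h)\Big\},\qquad F_g(x)=\frac1{\mu_g}\min_{h\in H_g}N\big(\eta\alpha x+(1-\eta)h\big).$$

The sequence $\mu_g$ is nonincreasing, and $\mu_1\le m$. Let $h^*$ minimize $N$ on $H_g$.

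Suppose that an optimum of $T\mathscr P_g$ has $\lambda\le1-\eta$. The segment joining it to a coefficient vector of $h^*$ contains a point with $\lambda=1-\eta$. By convexity, the residual at that point has $N\le N(h^*)\le\mu_g$. Thus

$$\text{some optimum of }T\mathscr P_g\text{ has }\lambda\le1-\eta\quad\Longrightarrow\quad F_g(z)\le1.\tag{9}$$

Let $\mathcal E_g$ be the event, determined by the first $g$ groups, that $F_g(z)\le1$ has probability at least $\eta$ over $z$. Our aim is to show that $\mathcal E_g$ is rare for most $g$.

Condition on the first $g$ groups, and write $\mu=\mu_g$ and $F=F_g$. We use the seminorm $\|\cdot\|$ of Lemma 3.1 with $Y=\ker T+(H_g-H_g)$. The codimension of $Y$ satisfies $k/(2L)\le k/L-p\le d\le k$. Since

$$F(x)=\frac1\mu\min_{y\in Y}\rho\big(\eta\alpha x+(1-\eta)h^*+y\big),$$

the function $F$ is convex and 1-Lipschitz for $\|\cdot\|$. Moreover $\|h^*\|\le1/\tau_0$, so the triangle inequality gives

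$$F(x)\le1\quad\Longrightarrow\quad\|x\|\le C:=\frac2{\eta\alpha\tau_0}.\tag{10}$$

Relabel the coordinates so that $w_1\ge\dots\ge w_m$. This does not affect the distribution of $z$ or of later groups.

**3.4 Lemma**
*On $\mathcal E_g$, for large $m$, we have $\mu\ge1/m$ and*

$$\sum_{i>n}w_i^2\le\frac{m^2L^8}n\quad\text{for integers }n\ge L^6,\qquad V:=\frac1{mS}\sum_iw_i^2=O(1/L).\tag{11}$$

*Proof.* Let $i\ge L^6$ with $w_i>0$, and put $t=i/(mL^3)\ge L^3/m$. Each entry of $\zeta$ exceeds $t$ in absolute value with probability $L/i$. Except with probability $1/m$, this happens at some index up to $i$.

Condition on the first such index $i'$, on the other entries of $\zeta$, and on $\xi^S$. The conditional density of $\zeta_{i'}$ is at most $1/(2t)$. The values of $\zeta_{i'}$ for which $\|z\|\le C$ lie in an interval of length at most $2C/w_{i'}\le2C/w_i$. By Eq. (10),

$$\eta\le\frac1m+\frac C{tw_i}.$$

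Hence $w_i\le mL^4/i$ for large $m$. Summing the squares proves the first bound in Eq. (11).

Now put $\kappa=k/(2mL^2\mu)$. Lemma 3.1(d) gives $\mathbb E\|x+\xi^S\|\ge\kappa$ for every $x$. We use $w_i\le1/\mu$ for $i\le k$, and the bound just proved for $i>k$, to get

$$V\le\frac1{mS}\left(\frac k{\mu^2}+\frac{m^2L^8}k\right)=\frac{4\kappa^2L^4+L^8}{L^9}\le\frac{1+\kappa^2}L.$$

By Lemma 3.1(b), $\|x+\xi^S\|$ has variance at most $V$. If $\kappa\ge2C$, Chebyshev's inequality, applied conditionally on $\zeta$, would give $\mathsf{Prob}(\|z\|\le C)\le4V/\kappa^2\le8/L<\eta$. This contradicts $\mathcal E_g$. So $\kappa<2C$, which implies both $V=O(1/L)$ and $\mu\ge k/(4CmL^2)\ge1/m$. □

### 3.3 Fitting R residuals into the cost of one

**3.5 Lemma**
*Let $g<G$. On $\mathcal E_g$, we have $\mu_{g+1}\le(1-\eta^2/4)\,\mu_g$ w.h.p. over group $g+1$.*

*Proof.* We first select an auxiliary vector. Let $\Phi(x)=\mathbb EF(x+\xi^S)$. The variance of $F(x+\xi^S)$ is at most $V$. Hence, if $\Phi(x)>1+L^{-1/4}$, then $F(x+\xi^S)\le1$ has probability $O(L^{-1/2})$. It follows from $\mathcal E_g$ that $\Phi(\zeta)\le1+L^{-1/4}$ with probability at least $\eta/2$. W.h.p., group $g+1$ therefore contains an auxiliary vector $x$ with

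$$\Phi(x)\le1+L^{-1/4}.\tag{12}$$

Fix such an $x$. The main vectors are independent of this choice.

Next we select main vectors. Put $n_0=0$, $n_R=m$ and $n_j=\lfloor m/s_j\rfloor$ for $0<j<R$. These numbers cut the coordinates into $R$ bands $(n_j,n_{j+1}]$. Call a vector of type $j$ *quiet* if its first $n_j$ entries vanish. This has probability $(1-s_j/m)^{n_j}\ge1/4$.

Extend the type $j$ vectors of group $g+1$ to an infinite independent sequence, and let $h^j$ be the average of its first $J$ quiet members. W.h.p. these are among the first $5J$, so they belong to the group. The entries of $h^j$ are independent and symmetric. They vanish up to index $n_j$, and

$$\mathbb E|h^j_i|\le\frac1m,\qquad\mathbb E(h_i^j)^2\le\frac1{Js_jm}.$$

Write $\sum_jh^j=h'+h''$, where $h'$ agrees with $h^j$ on band $j$. The remainder $h''$ is the sum, over $j\le R-2$, of the part of $h^j$ beyond index $n_{j+1}$. Since $n_1\ge L^6$, Lemma 3.1(a) and Eq. (11) bound the expected squared seminorm of each such part by

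$$k\cdot\frac{m^2L^8}{n_{j+1}}\cdot\frac1{Js_jm}\le\frac{2kL^8}{J\Delta}\le\frac4L.$$

Thus $\|h''\|=o(1)$ w.h.p.

At a coordinate in band $j$, the number of nonzero terms in the average $h^j$ is binomial with mean at most $1/L$. It exceeds $L$ with probability at most $L^{-L}=o(1/m)$. By Eq. (7), $\|h'\|_\infty\le1/S$ w.h.p.

Let $\tilde h$ be $h'$ with all entries of absolute value above $1/S$ set to zero, so that $\tilde h=h'$ w.h.p. Its entries are independent and symmetric, with $|\tilde h_i|\le1/S$ and $\mathbb E|\tilde h_i|\le1/m$. Parts (c) and (b) of Lemma 3.1 give

$$\mathbb EF(x+\tilde h)\le\Phi(x),\qquad\operatorname{Var}F(x+\tilde h)\le V.$$

Together with Eq. (12) and the bound on $h''$, this shows that $F(x+\sum_jh^j)\le1+o(1)$ w.h.p.

By the definition of $F$, there is then an $h\in H_g$ such that

$$N\Big(\eta\alpha\big(x+\textstyle\sum_jh^j\big)+(1-\eta)h\Big)\le(1+o(1))\,\mu_g.$$

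In this vector, the coefficients of the main vectors sum to $\eta\alpha R+1-\eta=1+\eta^2$. Dividing it by $1+\eta^2$ gives a point of $H_{g+1}$ at which $N\le(1-\eta^2/4)\mu_g$, for large $m$. Since $\mu_g\ge1/m$, the floor $m^{-2}$ in the definition of $\mu_{g+1}$ is also below this bound. □

*Proof of Thm. 3.2.* Keep $T$ fixed. We have $\mu_1\le m$, and $\mu_g\ge1/m$ on $\mathcal E_g$. So at most $1+8L/\eta^2$ indices $g$ can satisfy both $\mathcal E_g$ and $\mu_{g+1}\le(1-\eta^2/4)\mu_g$. Taking expectations and using Lemma 3.5, we obtain

$$\sum_{g<G}\mathsf{Prob}(\mathcal E_g)=O(L).$$

Choose $g$ uniformly in $\{1,\dots,G-1\}$. By Eq. (9), the probability that some optimum of $T\mathscr P_g$ has $\lambda\le1-\eta$ is at most $\eta+O(1/L)$. By Lemma 3.3, all optima cost more than $(R-\epsilon)v(\mathscr P_g)$ with probability at least $1-\eta-o(1)$.

This estimate is uniform in $T$, and the distribution of the instance does not depend on $T$. Averaging over $T$ and applying Fubini's theorem yields a fixed instance with the required property. □

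## 4 Attaining the limit

**4.1 Theorem**
*Let $k\le m/L^3$, and fix an integer $R\ge2$.*

*(a) If $k\le\big(k/(pL^{30})\big)^R$, some oblivious projector of order $k$ attains the factor $R$.*

*(b) Under the same condition, some oblivious projector of rank exactly $k$ has the following property. For each instance there is a random variable $Z\ge0$ with $\mathbb EZ\le R+o(1)$ such that, w.h.p., all optima of $T\mathscr P$ cost at most $Z\,v(\mathscr P)$.*

*(c) If $\ln(pL)=o(\ln k)$, some oblivious projector with rank in $[\sqrt k,k]$ attains the factor $1$.*

We sample observations at geometrically spaced rates and add them into buckets, as in [11, 3]. Randomizing the rates is an idea of [8], and counting the levels which see a given entry follows [10]. The additional task here is to make the function $N$ imposed by Eq. (4) behave like such a sketch, for arbitrary $\tau$. We do this by attaching one sampled observation to every bucket, and by taking differences of buckets.

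### 4.1 The projector

Let $r$ be a real parameter with $pL^{10}\le r\le m/L^3$. Put

$$K=\lfloor r/L^2\rfloor,\qquad\theta=\frac1{pL^4},\qquad\Gamma=\frac r{pL^7}\ge L^3,\qquad q_j=\frac rm\,\Gamma^j.$$

Let $D$ be the least integer with $\theta q_D\ge1$. Then $1\le D\le L$ for large $m$.

Choose uniformly at random disjoint sets $I_0,\dots,I_D\subset\{1,\dots,m\}$, with $|I_j|=K$ for $j\ge1$ and $|I_0|=\lceil r\rceil-D(K-1)$. Their union $I$ has size $(1+o(1))r$, and $|I_0|\ge(1-1/L)r$. Independently, for $1\le j\le D$, let $P_j$ be a $K\times m$ matrix with independent Poisson entries of mean $q_j/K$. Define

$$Mu=\Big(u_{I_0},\ \ u_{I_1}+\frac{q_0}{q_1}P_1u,\ \ \dots,\ \ u_{I_D}+\frac{q_0}{q_D}P_Du\Big)=u_I+Bu.$$

Let $Q$ keep block $0$ and replace every other block by its $K-1$ consecutive differences. Our projector is $T_r=QM$.

A Poisson variable of mean $q$ exceeds $2q+3L$ with probability at most $m^{-3}$. Applying this to all column sums of the $P_j$, we find that w.h.p.

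$$\|B\|_{1\to1}\le2Dq_0+6L/\Gamma\le1/L.\tag{13}$$

If $\|B\|_{1\to1}>1/L$, we replace $B$ by zero in the definition of $T_r$. In either case the columns of $M$ indexed by $I$ form an invertible matrix, so $T_r$ has rank exactly $\lceil r\rceil$. Set

$$\Psi(u)=\frac{\rho(u_{I_0})}{q_0}+\sum_{j=1}^D\min_{c\in\mathbb R}\rho\Big(\frac{P_ju}{q_j}+\frac{u_{I_j}}{q_0}-c\mathbf 1\Big).$$

**4.2 Lemma**
*If Eq. (13) holds, then $N(u)=(1+O(1/L))\,q_0\Psi(u)$ for all $u$.*

*Proof.* By definition, $q_0\Psi(u)$ is the minimum of $\rho(y)$ over $y\in Mu+\ker Q$, and $N(u)$ is the minimum of $\rho(x)$ over $x$ with $Mx\in Mu+\ker Q$. Every $x$ satisfies $\|Bx\|_1\le\rho(x)/(\tau_0L)$, so $\rho(Mx)\le(1+O(1/L))\rho(x)$. Conversely, every $y$ equals $Mx$ for some $x$ supported on $I$. For this $x$ we have $\rho(x)=\rho(y-Bx)\le\rho(y)+\rho(x)/(\tau_0L)$. □

### 4.2 No residual is undercharged

**4.3 Lemma**
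*For each instance, w.h.p. $\Psi(u)\ge(1-o(1))\rho(u)$ for all $u$ in the span of $b$ and the columns of $A$.*

*Proof.* We use the following form of the Chernoff bound. A sum of independent variables in $[0,\theta]$, with mean at least $a$, is smaller than $a-\sqrt a/L$ with probability at most $e^{-1/(2\theta L^2)}=e^{-pL^2/2}$. The same bound holds for sampling without replacement [5].

Fix $u$ with $\|u\|_1=1$. Let $U_j$ be the set of indices $i$ for which $j\ge0$ is the least integer with $|u_i|\le\theta q_j$. The sets $U_0,\dots,U_D$ partition the coordinates. Put $a_j=\rho(u_{U_j})$.

The first term of $\Psi(u)$ is at least $\sum_{i\in I_0\cap U_0}\rho(u_i)/q_0$. This sum has terms in $[0,\theta]$ and mean at least $(1-1/L)a_0$.

Now fix $j\ge1$ and $c$. Condition on $I_j$ and on the columns of $P_j$ outside $U_j$. The entries of $P_ju/q_j+u_{I_j}/q_0-c\mathbf 1$ are then independent. Each has the form $X+t$, where $t$ is fixed and $X$ is the contribution of the columns of $P_j$ in $U_j$. Since $|U_j|\le1/(\theta q_{j-1})$, the sum of a row of $P_j$ over $U_j$ is Poisson with mean

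$$\nu\le\frac{\Gamma}{\theta K}\le\frac2L.$$

The function $\varphi=\min(\rho,\theta)$ is subadditive on $\mathbb R$ and satisfies $\varphi(-t)\le\varphi(t)/\tau_0$. Distinguishing the cases $X=0$ and $X\ne0$, we get for large $m$

$$\mathbb E\varphi(X+t)\ge\mathbb E\varphi(X)+(1-\nu)\varphi(t)-\nu\varphi(-t)\ge\mathbb E\varphi(X)\ge\frac{e^{-\nu}a_j}K.$$

The last step retains only the event that the row sum equals one. Applying the Chernoff bound to the values of $\varphi$, we find that, except with probability $e^{-pL^2/2}$, block $j$ costs at least

$$(1-2/L)a_j-\sqrt{a_j}/L.\tag{14}$$

The same holds for block $0$. The bounds in Eq. (14) add up to at least $\rho(u)-O(L^{-1/2})$.

Under Eq. (13), $\|M/q_0\|_{1\to1}\le2m$, so the minimizing values of $c$ lie in $[-2m,2m]$. Take $m^{-3}$-nets of this interval and of the $\ell_1$ unit sphere of the span, which has dimension at most $p+1$. There are $e^{O(pL)}$ resulting triples $(u,j,c)$, so w.h.p. the bound in Eq. (14) holds for all of them. Rounding $u$ and the values of $c$ to the nets changes the total cost by $O(m^{-2})$. Since $\rho\ge\tau_0$ on the unit sphere, the lemma follows by homogeneity. □

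### 4.3 The optimal residual is charged at most R times

Fix $u$ with $\|u\|_1=1$, and disregard its zero entries. Let $\omega=\ln L$. Say that level $j$ is *active* for $i$ if $q_j\ge|u_i|/\omega$ and, in addition, either $j=0$ or $q_j<r|u_i|$.

Let $n_{0i}$ be the indicator of $i\in I$. For $j\ge1$, let $n_{ji}$ be the $i$-th column sum of $P_j$. These variables have mean $(1+o(1))q_j$, variance at most $2q_j$, and nonpositive covariances. Define

$$W=\sum_i\ \sum_{j\text{ active for }i}\frac{n_{ji}}{q_j}\,\rho(u_i).$$

**4.4 Lemma**
*W.h.p. $\Psi(u)\le W+o(1)$. If $\Gamma^R\ge\omega r$, every index has at most $R$ active levels.*

*Proof.* For $j\ge1$, let $u^j$ retain the entries of $u$ with $r|u_i|\le q_j$. The entries of $P_ju^j/q_j$ have a common mean $c_j$ and variance $\|u^j\|_2^2/(Kq_j)$. Summing a geometric series for each $i$ gives $\sum_j\|u^j\|_2^2/q_j\le2/r$. By the Cauchy–Schwarz inequality,

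$$\sum_{j=1}^D\mathbb E\Big\|\frac{P_ju^j}{q_j}-c_j\mathbf 1\Big\|_1\le\sqrt{\frac{2DK}r}\le\sqrt{\frac2L}.$$

Next, the sum of the $n_{ji}$ over pairs with $q_j<|u_i|/\omega$ has expectation at most $4/\omega$. W.h.p. these variables all vanish.

Choose $c=c_j$ in block $j$ of $\Psi$. The terms involving $u_{I_0},\dots,u_{I_D}$ cost at most $\sum_in_{0i}\rho(u_i)/q_0$ in total. Since $P_j$ is nonnegative, an entry $u_i$ not retained in $u^j$ costs at most $n_{ji}\rho(u_i)/q_j$ through $P_j$. The first claim follows by subadditivity.

If $i$ has more than one active level, all of them satisfy $|u_i|/\omega\le q_j<r|u_i|$. The existence of $R+1$ active levels would thus imply $\Gamma^R<\omega r$. □

*Proof of Thm. 4.1.* Every value of $r$ used below satisfies $pL^{10}\le r\le m/L^3$ for large $m$. Let $u^*$ be an optimal residual of $\mathscr P$. By Lemmas 4.2 and 4.3, w.h.p. every optimum $\bar\beta$ of $T_r\mathscr P$ satisfies

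$$f(\bar\beta)\le(1+o(1))\,\Psi(b-A\bar\beta)\le(1+o(1))\,\Psi(u^*).\tag{15}$$

If $u^*=0$ we are done. Otherwise, scale the instance so that $u=u^*$ has $\|u\|_1=1$. Then $v(\mathscr P)=\rho(u)\ge\tau_0$.

Under the hypothesis of (a) and (b), $\Gamma^R\ge\omega r$ for all $r\in[k/L,k]$. Lemma 4.4 then gives $\mathbb EW\le(R+o(1))\rho(u)$. Taking $r=k$ proves (b), with $Z=(1+o(1))(W+o(1))/\rho(u)$.

For the other two parts we draw $r$ at random, with $\ln r$ uniform. In (a), $r$ ranges over $[k/L,k]$, and we put $\omega'=\omega$. In (c), $r$ ranges over $[\sqrt k,k]$, and we put $\omega'=pL^7$. In case (c) we have $\Gamma^2\ge\omega r$, so each index has at most two active levels.

Call $i$ *exceptional* if some $q_j$ lies in $[\,|u_i|/\omega,\ \omega'|u_i|\,]$. We claim that this has probability $o(1)$, uniformly in $i$. The variable $y=\ln\Gamma$ is uniform on an interval $[y_0,y_1]$. With $\delta=\ln(\omega\omega')$, in both cases we have for large $m$

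$$y_1\le3y_0,\qquad\delta\le y_0,\qquad\delta=o(y_1-y_0).$$

Since $\ln q_j=(j+1)y+\ln(pL^7/m)$, an exceptional $i$ requires some positive integer multiple $ny$ to fall in a fixed interval of length $\delta$. For a given $n$, this has probability at most $\delta/(n(y_1-y_0))$. If $n_*$ is the least possible $n$, every possible $n$ satisfies $ny_0\le n_*y_1+\delta$, so $n\le4n_*$. The total probability is therefore at most $4\delta/(y_1-y_0)=o(1)$.

It follows that exceptional indices contribute $o(1)$ to $W$ in expectation, and hence $o(1)$ w.h.p.

For any other index $i$, all active levels satisfy $q_j>\omega'|u_i|\ge\omega|u_i|$. Given $r$, the contribution of these indices to $W$ has variance at most

$$\sum_i\ \sum_{j:\ q_j>\omega|u_i|}\frac{2u_i^2}{q_j}\le\frac4\omega=o(1).$$

In case (a), its mean is at most $(R+o(1))\rho(u)$. In case (c), such an index has at most one active level, because $q_j>pL^7|u_i|$ implies $q_{j+1}>r|u_i|$. The mean is then at most $(1+o(1))\rho(u)$. Chebyshev's inequality, Lemma 4.4 and Eq. (15) complete the proof. □

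Combining the two theorems gives Eq. (3).

**4.5 Corollary**
*Fix $\gamma\in(0,1)$ such that $1/(1-\gamma)$ is not an integer, and let $R=\lceil1/(1-\gamma)\rceil$. Suppose that $p=k^{\gamma+o(1)}$ and $kp\le m\le\exp(k^{o(1)})$. Then some oblivious projector of order $k$ attains the factor $R$. For fixed $\epsilon\in(0,1)$ and large $m$, none achieves the factor $R-\epsilon$ on every instance with probability greater than $\epsilon$.*

*Proof.* We have $L=k^{o(1)}$, $\min\{k,m/p\}=k$ and $(R-1)(1-\gamma)<1<R(1-\gamma)$. So Thm. 3.2 and Thm. 4.1(a) both apply. □

## 5 Practical applicability

Our results are asymptotic, and we have not optimized the powers of $\ln m$. They do not predict behaviour on instances of the size tested in [9]. They also concern coefficients read directly from Eq. (2). A recovery phase that returns to the unprojected data, such as the one in [9, Sect. 4.2], is not covered by Thm. 3.2.

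The bounds need not match near the jumps of Eq. (3), or when $m<kp$. On the lowest step, however, they agree over a wider range than Cor. 4.5 states. The best factor for projectors of order $k$ is exactly 2 whenever $p\ge L^{30}$ and $p^2L^{60}\le k\le m/L^{30}$.

Within that range, no prescribed number of independent constraints lowers the worst-case factor below 2. By Thm. 4.1(c), drawing their number at random from a wide range lowers it to $1+o(1)$, provided $k$ is superpolynomial in $p\ln m$. Each rank overcharges residuals of certain support sizes, and a fixed instance cannot be tuned against most ranks at once.
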